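# Permutation Tests for Empirical Choice Functions: A Dichotomy and an Exact Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical decision theory uses a permutation test to decide whether an act is undominated with respect to a class of utility functions. We determine when this test keeps its level, and we repair it when it does not.

For finitely many consequences, and utilities normalized at a common best and worst consequence, we prove that the test is valid at all sample sizes and levels if and only if the class induces first-order stochastic dominance. Sufficiency was known. For every other finitely generated class, even asymptotic validity fails: at a fixed pair of distributions, small levels and suitably unbalanced protocols, the rejection probability is at least $2-\varepsilon$ times the nominal level. The constant $2$ is sharp.

For every countable, uniformly bounded utility class on any consequence space, we then construct a randomized p-value that is valid at all sample sizes and exactly uniform under exchangeability. It stays valid when the distribution of the states changes adaptively between rounds. For i.i.d. protocols it is consistent. Under Donsker and nondegeneracy conditions, and at levels below $1/2$, it asymptotically makes the same decisions as the permutation test under equality of distributions and contiguous alternatives. Finally, on finite spaces we characterize the limiting rejection regions that can be made valid against adaptive mechanisms.

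## 1. Introduction

This article is about the error guarantees available in *empirical decision problems (EDPs)*. In this model of Jansen, Schollmeyer, Augustin and Rodemann (2025), henceforth JSAR, the agent knows only a *protocol* of past acts and their consequences. Preferences are described by a class $\mathcal F$ of utility functions. An act is certified as a member of the choice set if, for each competitor, a permutation test rejects the hypothesis that the competitor dominates it. The following example shows how such a certificate can be wrong.

**Example 1.** A risk-averse agent compares a safe act, which always pays 5€, with a risky act, which pays 0€ or 10€ with equal probability. The safe act strictly dominates. Suppose both have been tried many times, but the safe act far more often. Permuted protocols are then almost constant, so a small chance surplus of the risky act looks highly significant. We will see that the probability of wrongly certifying the risky act can come arbitrarily close to $1/2$, at any nominal level.

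### 1.1 Motivation and Background

A permutation test is calibrated under equality of two distributions, whereas dominance is a much larger hypothesis. JSAR connect the two by a least-favorability condition, their Assumption 3, and derive asymptotic validity from it. They point out that this condition gives no finite-sample guarantee, because the critical value is random. They also note that their robustified test quickly loses power away from i.i.d. sampling.

Two questions follow. For which preferences can the test be trusted? And must the agent give up power to obtain a finite-sample guarantee for the remaining preferences, or for a changing environment?

### 1.2 Related Work

The closest result is that of Bugni, Canay and Kim (2026). Building on Caughey et al. (2023), they prove finite-sample validity of permutation tests, for suitable statistics, under hypotheses that assert the existence of a coupling supported on a given relation. This covers first-order stochastic dominance (FSD). Their result is a sufficient condition, and it does not cover second-order dominance or the generalized stochastic dominance of Jansen et al. (2023).

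For a single mean, the failure of permutation tests under unequal variances and sample sizes is classical (Romano, 1990). Studentization restores asymptotic validity (Chung and Romano, 2013). We use this variance mismatch, but it cannot explain all failures. Orders generated by indicator functions have no such mismatch on their binding constraints, and the test can still fail for them.

The standard tests of higher-order dominance are justified asymptotically (Barrett and Donald, 2003; Linton, Song and Whang, 2010). From the latter we borrow the idea of estimating the binding constraints. Arnold et al. (2026) give anytime-valid betting tests for FSD and other integral stochastic orders, with power guarantees against fixed alternatives.

For one bounded mean, finite-sample validity is known to be compatible with asymptotic efficiency (Romano and Wolf, 2000), also by betting (Martinez-Taboada and Ramdas, 2026; see also Voráček and Orabona, 2025). Our construction rests on the hedging proof of the central limit theorem in Shafer and Vovk (2001). It also uses the smooth maximum as in Chernozhukov, Chetverikov and Kato (2013).

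### 1.3 Contribution and Outline

Section 2 fixes notation. Section 3 proves a converse to the result of Bugni, Canay and Kim for normalized utility classes on finite spaces: the test of JSAR is valid *only* for FSD (Theorem 1). For finitely generated classes, even asymptotic validity at all small levels and all allocation ratios forces FSD. This corrects the statement in JSAR that their Assumption 3 holds asymptotically for every Donsker class.

Section 4 constructs a finite-sample valid p-value for every countable bounded class. Under Donsker-type conditions it has no first-order loss of power (Theorem 2). Section 5 identifies, on finite spaces, the property of a rejection region that makes such a repair possible against adaptive mechanisms (Theorem 3). All proofs are in the Appendix.

## 2. The Setting: Pairwise Tests in EDPs

Let $\mathcal F$ be a nonempty class of measurable functions $f:C\to[0,1]$, and write $Pf=\int f\,dP$. Let $Q$ be the consequence distribution of the act under examination and $P$ that of a competitor. The pairwise hypothesis is
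$$H_0:\ P\succsim_{\mathcal F}Q,\qquad\text{that is,}\qquad \Delta(f):=Qf-Pf\le 0\ \text{ for all } f\in\mathcal F .$$
We then call $(P,Q)$ a *null pair*. A function with $\Delta(f)=0$ is a *contact function*.

Unless stated otherwise, the protocol consists of independent i.i.d. samples $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$, with empirical measures $P_m$ and $Q_n$. Put $N=m+n$ and
$$T=\max\Big\{0,\ \sup_{f\in\mathcal F}(Q_n-P_m)f\Big\},\qquad T_N=\sqrt{mn/N}\;T .$$
Up to sign, $T$ is the statistic of JSAR's Theorem 2 iii). The permutation p-value $p$ is the fraction of the $\binom Nm$ splits of the pooled sample whose statistic is at least the observed one.

For a distribution $R$, let $G_R$ be the centered Gaussian process with covariance $R(fg)-Rf\,Rg$. Suppose that $\mathcal F$ is Donsker for $P$ and $Q$, and that $m/N\to\lambda\in(0,1)$. Then, with $G_P$ and $G_Q$ independent,
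$$G_N:=\sqrt{mn/N}\,(Q_n-P_m-\Delta)\ \Rightarrow\ G:=\sqrt{\lambda}\,G_Q-\sqrt{1-\lambda}\,G_P . \tag{1}$$
For the empirical measures of a random split, conditionally on the data and in probability,
$$\sqrt{mn/N}\,(\tilde Q_n-\tilde P_m)\ \Rightarrow\ G_{\lambda P+(1-\lambda)Q}. \tag{2}$$
The pooled bootstrap has the same limit (van der Vaart and Wellner, 1996, Theorems 3.7.1 and 3.7.6). Note that the weights of $P$ and $Q$ are interchanged between (1) and (2).

## 3. Validity of the Permutation Test in EDPs

In this section $C$ is finite. The class $\mathcal F$ induces a preorder on consequences: $x\succsim y$ if $f(x)\ge f(y)$ for all $f\in\mathcal F$.

**Definition 1.** The class $\mathcal F$ is **normalized** if there are $\bot,\top\in C$ with $f(\bot)=0$ and $f(\top)=1$ for all $f\in\mathcal F$. It is **finitely generated** if its closed convex hull $K$ is a polytope. It is **ordinal** if $\succsim_{\mathcal F}$ is FSD for the induced preorder, meaning that $P\succsim_{\mathcal F}Q$ holds exactly when $P(U)\ge Q(U)$ for all upper sets $U$.

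Any class specified by finitely many linear preference constraints is finitely generated. This includes expected utility, second-order dominance and generalized stochastic dominance.

**Theorem 1.** *Let $C$ be finite and $\mathcal F$ normalized.*

*i) (Bugni, Canay and Kim, 2026.) If $\mathcal F$ is ordinal, then $\Pr(p\le\alpha)\le\alpha$ for all null pairs and all $m,n,\alpha$.*

*ii) If $\mathcal F$ is not ordinal, then for every $\alpha_0>0$ there are $\alpha<\alpha_0$, a null pair and sample sizes with $\Pr(p\le\alpha)>\alpha$.*

*iii) If $\mathcal F$ is finitely generated and not ordinal, there is a fixed null pair with the following property. For every $\varepsilon>0$ and every sufficiently small $\alpha>0$, there is $\lambda\in(0,1)$ such that*
$$\liminf\ \Pr(p\le\alpha)\ \ge\ (2-\varepsilon)\,\alpha\qquad\text{whenever } N\to\infty,\ m/N\to\lambda . \tag{3}$$
*The constant $2$ cannot be increased. The bound (3) also holds for the pooled bootstrap.*

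*Proof.* See Appendix. $\square$

For finitely generated normalized classes there is thus no intermediate case in which the test is asymptotically valid at all small levels and allocation ratios without being valid in finite samples. The negative statements carry over to an infinite space whenever they apply to one of its finite subsets containing $\bot$ and $\top$.

**Remark 1.** The proof of iii) exhibits a tail event that is more likely under the limit law of $T_N$ than under the permutation limit. Hence, for every finitely generated normalized class that is not ordinal, Assumption 3 of JSAR fails even asymptotically at some allocation ratio. Their derivation of that assumption identifies the limits (1) and (2), which differ in general. At $\lambda=1/2$ the two covariances agree on contact functions, so imbalance is essential in iii).

**Example 2.** Rescale Example 1 to $C=\{0,\frac12,1\}$. Second-order dominance is generated by $f_1(c)=c$ and $f_2(c)=\min\{2c,1\}$. We have $P=\delta_{1/2}$ and $Q=\frac12(\delta_0+\delta_1)$, and $f_1$ is a contact function. Lemma 1(b) in the Appendix gives the claim of Example 1.

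Balanced protocols do not remove the finite-sample problem. On $C=[0,1]$, take all normalized increasing concave utilities, $P=\delta_{1-\eta}$ and $Q=(1-\eta)\delta_1+\eta\delta_0$. This is a null pair by Jensen's inequality. With probability $(1-\eta)^n$ all $Y_i$ equal $1$, and then $p=1/\binom Nm$. Letting $\eta\to0$ shows that the test has size one whenever $\binom Nm\ge1/\alpha$.

## 4. Exact Testing in EDPs with General Utility Classes

Now let $C$ be any measurable space and let $\mathcal F$ be countable. This also covers classes whose members are pointwise limits of sequences from a countable subclass, since that subclass gives the same order and the same statistic. We adjoin the zero function to $\mathcal F$.

The idea is to maintain a distribution function for the p-value and to move its values by bets on observed utility differences. The stakes are chosen to reproduce the large-sample test. They turn out to be nonnegative, so under dominance the bets cannot gain on average.

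### 4.1 Construction of the p-Value

Fix finite sets $\mathcal F_z\ni0$ that increase to $\mathcal F$ and satisfy $\log|\mathcal F_z|=O(\log z)$. The first $z$ members of an enumeration starting with $0$ will do. Put
$$z=\min\{m,n\},\quad \ell=\lceil\log(z+2)\rceil,\quad \bar r=\lfloor z/\ell\rfloor,\quad r_0=\lfloor \bar r/\ell\rfloor,\quad r=\bar r-r_0 .$$
If $r_0=0$, let $p^*$ be an independent uniform variable. Otherwise proceed as follows.

**Rounds.** Let $a=\lfloor m/\bar r\rfloor$, $b=\lfloor n/\bar r\rfloor$ and $\rho^2=ab/(a+b)$. Round $t\le\bar r$ consists of the $t$-th block of $a$ consecutive $X$'s and the $t$-th block of $b$ consecutive $Y$'s. Let $D_t(f)\in[-1,1]$ be the mean of $f$ over the $Y$-block minus its mean over the $X$-block.

**Pilot.** From the first $r_0$ rounds compute
$$\hat\Delta(f)=\frac1{r_0}\sum_{t\le r_0}D_t(f),\qquad \hat\Gamma(f,g)=\frac{\rho^2}{r_0}\sum_{t\le r_0}D_t(f)D_t(g),\qquad J=\{f\in\mathcal F_z:\hat\Delta(f)\ge-z^{-1/4}\}.$$
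Let $\hat G$ be a centered Gaussian vector in $\mathbb R^J$ with covariance $\hat\Gamma$. We write $\hat{\mathbb E}$ for expectation over $\hat G$ with the data held fixed.

**Targets.** For $s\in\mathbb R^J$, with $\Phi$ the standard normal distribution function, put
$$\Lambda(s)=\ell^{-2}\log\sum_{f\in J}e^{\ell^2s(f)},\qquad \psi_c(s)=\Phi\big(\ell(\Lambda(s)-c)\big),\qquad \hat H(c)=\hat{\mathbb E}\,\psi_c(\hat G).$$
The function $\hat H$ decreases continuously and strictly from $1$ to $0$. For $k=0,\dots,\ell$, define $c_k$ by $\hat H(c_k)=k/\ell$, with $c_0=\infty$ and $c_\ell=-\infty$. For $0\le t\le r$, set
$$u_{k,t}(s)=(1-\ell^{-1})\,\hat{\mathbb E}\,\psi_{c_k}\big(s+\sqrt{1-t/r}\,\hat G\big)+k\ell^{-2}.$$

**Bets.** Let $\kappa=\rho/\sqrt r$, $\xi_t=\kappa D_{r_0+t}$ and $S_t=\xi_1+\dots+\xi_t$, all restricted to $J$. Define
$$V_{k,t}=\frac k\ell+\sum_{i=1}^t\nabla u_{k,i}(S_{i-1})\cdot\xi_i .$$
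Let $\tau$ be the first $t\ge0$ with $\min_k(V_{k,t}-V_{k-1,t})<2\ell\kappa$, or $\tau=r$ if there is none. Each gradient has nonnegative entries that sum to at most $\ell$. One step therefore changes each $V_k$ by at most $\ell\kappa$, and so
$$0=V_{0,\tau}\le V_{1,\tau}\le\dots\le V_{\ell,\tau}=1 .$$

**Definition 2.** Let $F^*$ be the piecewise linear distribution function on $[0,1]$ with $F^*(k/\ell)=V_{k,\tau}$. The **hedged p-value** $p^*$ is a draw from $F^*$, made with independent randomness.

### 4.2 Guarantees

Validity needs much less than i.i.d. sampling.

**Assumption 1.** The rounds are adapted to a filtration $(\mathcal H_t)$, and $\mathbb E[D_t(f)\mid\mathcal H_{t-1}]\le0$ for all $t$ and all $f\in\mathcal F$.

This holds for i.i.d. sampling from a null pair. It also holds under JSAR's credal dominance $\succsim_{(\mathcal F,\mathcal M)}$, which requires dominance under every state distribution in a set $\mathcal M$. There, an adversary may choose a distribution from $\mathcal M$ before each round, knowing the entire past. Dependence within a round is unrestricted.

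The next assumption is used only for the comparison of power.

**Assumption 2.** The protocol is i.i.d. from a null pair, $\mathcal F$ is Donsker for $P$ and $Q$, and $m/N\to\lambda\in(0,1)$. The set $\mathcal F^0$ of contact functions in the $L_2(P+Q)$-closure of $\mathcal F$ satisfies:

(a) $\operatorname{Var}G(f)>0$ for some $f\in\mathcal F^0$.

(b) Every $f\in\mathcal F^0$ is the $L_2(P+Q)$-limit of functions $f_z\in\mathcal F_z$ with $\sqrt z\,\Delta(f_z)\to0$.

Condition (b) is automatic if $P=Q$. It holds at every null pair if $\mathcal F_z$ is a $1/z$-net of $\mathcal F$ in the supremum norm. Such nets can be chosen for every class on a finite space, and for second-order dominance on $[0,1]$ with generators $\min\{\cdot,s\}$.

**Theorem 2.** *Let $\mathcal F$ be a countable class of measurable functions into $[0,1]$.*

*i) Under Assumption 1, $\Pr(p^*\le\alpha)\le\alpha$ for all $m,n$ and $\alpha$.*

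*ii) If Assumption 1 holds with equality, then $p^*$ is exactly uniform. In particular, $p^*$ is uniform under a random permutation of any fixed pooled sample.*

*iii) For i.i.d. protocols from any pair that is not null, $p^*\to0$ in probability as $\min\{m,n\}\to\infty$.*

*iv) Let Assumption 2 hold and let $0<\alpha<1/2$. Then $T_N\Rightarrow M:=\sup_{\mathcal F^0}G$, and there is a unique $q_\alpha$ with $\Pr(M>q_\alpha)=\alpha$. With probability tending to one,*
$$p^*\le\alpha\iff T_N>q_\alpha .$$
*If $P=Q$, then with probability tending to one also*
$$p^*\le\alpha\iff p\le\alpha .$$
*Both equivalences persist under alternatives contiguous to the respective null pair.*

*Proof.* See Appendix. $\square$

Near equality of distributions, the repair therefore changes a vanishing fraction of the permutation test's decisions. At the other null pairs covered by Assumption 2, it reproduces the test that knows the correct critical value.

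**Corollary 1.** *Consider finitely many acts with independent i.i.d. sub-protocols. For an act $a_i$, let $p_i^*$ be the largest of its pairwise hedged p-values. Then $p^*_i$ is valid at all sample sizes for the hypothesis that $a_i$ lies outside the set of $\succsim_{\mathcal F}$-undominated acts. If no competitor weakly dominates $a_i$, then $p_i^*\to0$ in probability as all sample sizes grow.*

*Proof.* If $a_i$ is dominated, one of the pairwise hypotheses is true, and i) applies to it. The second claim follows from iii). $\square$

**Example 3.** In Example 1, the hedged test certifies the risky act with probability at most $\alpha$ for every protocol size. For $\alpha<1/2$ and $m/N\to\lambda\in(0,1)$, this probability tends to $\alpha$, so the test is not asymptotically conservative there.

## 5. Which Tests Can Be Protected Against Adaptive Mechanisms?

Let $C$ be finite with at least two elements, and let $E$ be the space of signed measures on $C$ of total mass zero. Define the cone
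$$\mathcal N=\{\mu\in E:\ \mu f\ge0\text{ for all }f\in\mathcal F\}.$$
Consider $n$ rounds with one observation of each act. Call a randomized test **credally valid** at level $\alpha$ if it rejects with probability at most $\alpha$ whenever, in every round, the conditional laws of $X_t$ and $Y_t$ given the earlier rounds form a null pair.

Fix $P$ with full support. Let $Z_n=\sqrt n(Q_n-P_n)\in E$, and let $Z$ be its Gaussian limit under i.i.d. sampling from $(P,P)$.

**Theorem 3.** *Let $\alpha\in(0,1)$, and let $O\subseteq E$ be open with boundary of Lebesgue measure zero. There are credally valid level-$\alpha$ tests $\varphi_n$, possibly depending on $P$, with*
$$\mathbb E_{P,P}\big[\mathbf 1\{Z_n\in O\}(1-\varphi_n)\big]\to0 \tag{4}$$
*if and only if $\Pr(Z\in O+\mathcal N)\le\alpha$.*

*Proof.* See Appendix. $\square$

Keeping all rejections of a large-sample test thus costs exactly the Gaussian mass of $(O+\mathcal N)\setminus O$. For the supremum statistic we have $O+\mathcal N=O$, so the cost is zero.

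## 6. Summary, Discussion, and Future Research

### 6.1 Summary

Among normalized utility classes on finite spaces, validity of the permutation test characterizes ordinal preferences. For finitely generated classes, so does asymptotic validity at all small levels and allocation ratios. Finite-sample inference is nevertheless available for every countable bounded class, also under adaptive mechanisms. Under Assumption 2 it costs no first-order power.

### 6.2 Discussion and Future Research

Theorem 1 concerns the supremum statistic of JSAR and not arbitrary statistics. We do not know whether part iii) holds without finite generation.

The hedged p-value is randomized and depends on the order of the observations. Its tuning was chosen to keep the proofs short, and we make no claim about its power on small protocols. The power comparison also leaves out classes that are not Donsker. Practical tuning and an extension to such classes are the natural next steps.

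## Appendix: Proofs of the Theorems

### Proof of Theorem 1

The order and the statistic depend on $\mathcal F$ only through $K$. With $\mathcal N$ as in Section 5, we first note that for any function $g$ with $g(\bot)=0$ and $g(\top)=1$,
$$g\in K\iff \mu g\ge0\ \text{ for all }\mu\in\mathcal N. \tag{5}$$
Indeed, if $g\notin K$, separation gives a signed measure $w$ and a constant $c$ with $wf\ge c>wg$ for all $f\in K$. Then $\mu=w-c\delta_\top-(w(C)-c)\delta_\bot$ lies in $\mathcal N$, and $\mu g<0$.

Every member of $\mathcal N$ is a nonnegative multiple of $P-Q$ for a null pair. Every member of $K$ is a mixture of indicators of upper sets $U\ne\emptyset,C$, which we call *proper*. So by (5), $\mathcal F$ is ordinal if and only if $\mathbf 1_U\in K$ for every proper upper set $U$. We write
$$U_x=\{y:\ f(y)>f(x)\text{ for some }f\in K\}.$$
This is the complement of the set of consequences below $x$. Every proper upper set satisfies $U=\bigcap_{x\notin U}U_x$.

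**i)** We recall the argument of Bugni, Canay and Kim. By Strassen's (1965) theorem, FSD provides a coupling of $P$ and $Q$ with $\tilde X\succsim\tilde Y$. Draw $N$ independent copies and an independent uniform $m$-subset $I_0$ of the indices. Observing $\tilde X_i$ for $i\in I_0$ and $\tilde Y_i$ otherwise generates the protocol.

For any $m$-subset $I$, let $\theta(I)$ be the statistic computed from $(\tilde X_i)_{i\in I}$ and $(\tilde Y_i)_{i\notin I}$. By monotonicity of the utilities, the permuted statistic at $I$ is at least $\theta(I)$, with equality at $I_0$. Hence $p$ is at least the fraction of sets $I$ with $\theta(I)\ge\theta(I_0)$. Given the pairs, this fraction is a valid p-value.

**ii)** Suppose the test is valid at all levels below $\alpha_0$. For a distribution $R$, put
$$s_R(y)=\max_{f\in K\cup\{0\}}\big(f(y)-Rf\big),\qquad s'_R(x)=\max_{f\in K\cup\{0\}}\big(Rf-f(x)\big).$$
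Both are continuous in $R$. Let $R$ have full support, and let $B$ be a nonempty proper subset of $C$ with $R(B)<\alpha_0$. We claim that, for all $\mu\in\mathcal N$,
$$\min_Bs_R>\max_{C\setminus B}s_R\ \Longrightarrow\ \mu(B)\ge0,\qquad\qquad \min_Bs'_R>\max_{C\setminus B}s'_R\ \Longrightarrow\ \mu(B)\le0. \tag{6}$$

For the first implication, take $P=R$ and $Q=R-\eta\mu$ with small $\eta>0$, and let $n=1$ and $m\to\infty$. The split that places the pooled point $y$ in the second group has statistic $s_R(y)+o(1)$ almost surely, uniformly in $y$. So $Y_1\in B$ implies $p\le R(B)+o(1)$. Validity at all levels between $R(B)$ and $\alpha_0$ gives $Q(B)\le R(B)$, that is, $\mu(B)\ge0$. The second implication follows in the same way with $m=1$, $Q=R$ and $P=R+\eta\mu$.

The function $s_{\delta_x}$ is positive exactly on $U_x$. If $U_x\neq\emptyset$, apply (6) with $B=U_x$ and $R$ close to $\delta_x$. By (5), $\mathbf 1_{U_x}\in K$.

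Now let $U$ be a proper upper set and let $R_0$ be uniform on $U$. For $x\notin U$, the function $\mathbf 1_{U_x}$ shows that $s'_{R_0}(x)=1$. For $x\in U$ we have $s'_{R_0}(x)\le1-1/|U|$. Apply (6) with $B=C\setminus U$ and $R$ close to $R_0$. By (5), $\mathbf 1_U\in K$. Hence $\mathcal F$ is ordinal.

**iii)** Replace $\mathcal F$ by the finite set of vertices of $K$. Every indicator in $K$ is a vertex. Say that a null pair *doubles* if it has the property stated in iii).

A function with values in $[0,1]$ has $R$-variance at most $1/4$. Equality holds exactly when it is $R$-almost surely the indicator of a set of probability $1/2$. Call such a function an *$R$-bisector*. Let $\nu_R(\mathcal G)$ count the $R$-bisectors in a class $\mathcal G$, up to $R$-almost sure equality.

**Lemma 1.** *Let $(P,Q)$ be a null pair with contact functions $\mathcal F^0\subseteq\mathcal F$, and let $(R,R')$ be either $(P,Q)$ or $(Q,P)$. The pair doubles in each of the following cases.*

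*(a) $\nu_R(\mathcal F^0)\ge\max\{1,\,2\nu_{R'}(\mathcal F)\}$.*

*(b) $R'$ is a point mass and some $f\in\mathcal F^0$ has positive $R$-variance. In this case, for every $\alpha,\varepsilon>0$, the lower limit in (3) exceeds $1/2-\varepsilon$ for suitable $\lambda$.*

*Proof.* As $\lambda$ tends to the appropriate endpoint of $(0,1)$, the limit in (1) converges in law to $G_R$, and the limit in (2) converges in law to $G_{R'}$.

Suppose $t>0$ satisfies $\Pr(\max_{\mathcal F}G_{R'}\ge t)<\alpha$. For $\lambda$ near that endpoint, the portmanteau theorem and (2) show that the resampling probability of $\{T_N\ge t\}$ is below $\alpha$ with probability tending to one. On that event, $T_N>t$ implies rejection. So for any $\eta>0$, (1) gives a $\lambda$ with
$$\liminf\Pr(p\le\alpha)\ \ge\ \Pr\big(\max_{\mathcal F^0}G_R>t\big)-\eta. \tag{7}$$

In case (b) we have $G_{R'}=0$, so every $t>0$ is allowed. Let $t\downarrow0$.

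For case (a), write $\bar\Phi=1-\Phi$. For every finite class $\mathcal G$ of $[0,1]$-valued functions and every distribution $R$,
$$\Pr\big(\max_{\mathcal G}G_R\ge t\big)=\big(\nu_R(\mathcal G)+o(1)\big)\bar\Phi(2t)\qquad(t\to\infty), \tag{8}$$
and likewise with strict inequality. Indeed, functions of variance below $1/4$ contribute $o(\bar\Phi(2t))$. Two distinct bisectors have an average of variance below $1/4$, so they jointly exceed $t$ with probability $o(\bar\Phi(2t))$. The Bonferroni inequalities give (8).

Put $k=\nu_R(\mathcal F^0)$ and define $t$ by $\alpha=(1+\varepsilon')\frac k2\bar\Phi(2t)$. By (8), this $t$ is allowed for all small $\alpha$, and the probability on the right of (7) equals $\big(2/(1+\varepsilon')+o(1)\big)\alpha$. Choose $\varepsilon'$ and $\eta/\alpha$ small. $\square$

Assume now that no null pair doubles. We show in three steps that $\mathcal F$ is ordinal.

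*Step 1. If $\bot\in A\subseteq C$ and the face $K_A=\{f\in K:f|_A=0\}$ is nonempty, then $K_A$ has a greatest element, and this element is an indicator.*

Let $\sigma$ be uniform on $A$. Let $v$ be any distribution with support exactly $C\setminus A$, and put $h=\max_{f\in K_A}vf$. Since $\mathcal F$ is finite, there is $L\ge1$ with
$$vf\le h+L\,\sigma f\qquad\text{for all }f\in\mathcal F .$$
For $0<\eta<1/(4L|A|)$, define the distributions
$$\begin{aligned}P&=\tfrac12\delta_\top+(\tfrac14+\eta L)\,\sigma+(\tfrac14-\eta L)\,\delta_\bot,\\ Q&=(\tfrac12-\eta h)\,\delta_\top+\eta v+\tfrac14\sigma+(\tfrac14-\eta+\eta h)\,\delta_\bot .\end{aligned}$$
Then $Pf-Qf=\eta(h+L\sigma f-vf)\ge0$. So $(P,Q)$ is a null pair, and every maximizer of $vf$ over $K_A$ is a contact function.

We count bisectors. Since $Pf=\frac12+(\frac14+\eta L)\sigma f$, the $P$-bisectors in $\mathcal F$ are the vertices in $K_A$. They all equal $\mathbf 1_{\{\top\}}$ $P$-almost surely, and at least one is a contact function. Thus
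$$\nu_P(\mathcal F)=\nu_P(\mathcal F^0)=1 .$$
Since $Q$ has full support, a $Q$-bisector in $\mathcal F$ is an indicator $g$ with $\eta(vg-h)+\frac14\sigma g=0$. If $\sigma g>0$, then $\frac14\sigma g\ge1/(4|A|)>\eta$, which is impossible. So the $Q$-bisectors are exactly the indicators in $K_A$ that maximize $vf$. If there are $k$ of them, then
$$\nu_Q(\mathcal F)=\nu_Q(\mathcal F^0)=k .$$
Lemma 1(a) with $R=P$ excludes $k=0$, and with $R=Q$ it excludes $k\ge2$.

Thus each $v$ has exactly one maximizing indicator. For each indicator $g\in K_A$, the set of $v$ for which $g$ is a maximizer is relatively closed. These finitely many sets partition the connected set of all admissible $v$. Hence a single $g$ is a maximizer for every $v$. Letting $v\to\delta_y$ gives $g(y)\ge f(y)$ for all $y\notin A$ and $f\in K_A$.

*Step 2. The sets whose indicators lie in $K$ are closed under unions and intersections.*

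If $\mathbf 1_U,\mathbf 1_{U'}\in K$, apply Step 1 to $A=C\setminus(U\cup U')$. The greatest element of $K_A$ must be $\mathbf 1_{U\cup U'}$.

The class $1-\mathcal F$ is normalized with $\top$ and $\bot$ interchanged. Its test is the same test with the two samples interchanged, so it has no doubling pair either. Closure under unions for $1-\mathcal F$ is closure under intersections for $\mathcal F$.

*Step 3. If $U_x\ne\emptyset$, then $\mathbf 1_{U_x}\in K$.*

Let $y\in U_x$. We claim that some $f\in\mathcal F$ has $f(x)=0<f(y)$. Otherwise
$$L=\max\{f(y)/f(x):\ f\in\mathcal F,\ f(x)>0\}$$
is well defined and exceeds $1$, and $f(y)\le Lf(x)$ for all $f\in\mathcal F$. Then $P=\delta_x$ and $Q=L^{-1}\delta_y+(1-L^{-1})\delta_\bot$ form a null pair. A function attaining $L$ is a contact function with positive $Q$-variance. By Lemma 1(b) this pair doubles, a contradiction.

Hence $K_{\{x,\bot\}}$ is nonempty, and its greatest element is an indicator that is positive on $U_x$. It vanishes off $U_x$, because $f(y)\le f(x)$ there. So it equals $\mathbf 1_{U_x}$.

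Steps 2 and 3 give $\mathbf 1_U\in K$ for every proper upper set, so $\mathcal F$ is ordinal. The argument used the resampling scheme only through (2) and its symmetry in the two samples. It therefore also applies to the pooled bootstrap.

*Sharpness.* Take $C=\{0,1\}^2$ and $\mathcal F=\{c_1,\,c_2,\,c_1c_2\}$, where $c_1,c_2$ are the coordinate functions. This class is not ordinal, since $\max\{c_1,c_2\}\notin K$. If all three functions are contact functions, then $P=Q$ and the test is valid. Otherwise there are at most two contact functions. With probability tending to one, a positive value of $T$ can be attained only by a contact function $f$. In that case $p$ is at least the permutation p-value for the class $\{f\}$, which is valid by i). Hence $\limsup\Pr(p\le\alpha)\le2\alpha$ at every null pair. $\square$

### Proof of Theorem 2

**i), ii)** The stakes $\nabla u_{k,t}(S_{t-1})$ are bounded, nonnegative and determined by the earlier rounds. Under Assumption 1, each $(V_{k,t})_t$ is therefore a supermartingale, and $\mathbb E V_{k,\tau}\le k/\ell$. By linear interpolation,
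$$\Pr(p^*\le\alpha)=\mathbb E F^*(\alpha)\le\alpha .$$
If Assumption 1 holds with equality, these processes are martingales and equality holds throughout. Under a random permutation of a fixed pooled sample, the entries of a round are exchangeable given the earlier rounds. So $D_t(f)$ has conditional mean zero.

For the remaining parts we show that the bets reach their targets. We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix.

**Lemma 2.** *Let $\xi_1,\dots,\xi_r$ be i.i.d. in $\mathbb R^d$, not necessarily centered, with $\|\xi_t\|_\infty\le\kappa$ and partial sums $S_t$. Put $\Gamma=r\,\mathbb E\,\xi_1\xi_1^{\mathsf T}$. Let $\hat G$ be centered Gaussian with covariance $\hat\Gamma$, whose diagonal entries are at most $r\kappa^2$. Let $\psi$ be bounded and smooth, with the absolute values of its partial derivatives of order $j$ summing to at most $L_j$, for $j=1,2,3$. Put*
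$$u_t(s)=\mathbb E\,\psi\big(s+\sqrt{1-t/r}\,\hat G\big),\qquad V_t=u_0(0)+\sum_{i\le t}\nabla u_i(S_{i-1})\cdot\xi_i .$$
*Then, up to an absolute constant,*
$$\mathbb E\max_{t\le r}|V_t-u_t(S_t)|\ \lesssim\ L_2\big(\sqrt r\,\kappa^2+\|\hat\Gamma-\Gamma\|_\infty\big)+L_3\,r\kappa^3\log^{3/2}(2d).$$

*Proof.* Each $u_t$ obeys the same derivative bounds as $\psi$. Moreover, $u_{t-1}(s)=\mathbb E\,u_t(s+\zeta)$ with $\zeta\sim N(0,\hat\Gamma/r)$. Expand $u_t(S_{t-1}+\xi_t)$ and $u_t(S_{t-1}+\zeta)$ to second order, and average over $\zeta$. The $t$-th increment of $u_t(S_t)-V_t$ is then
$$\tfrac12\big\langle\nabla^2u_t(S_{t-1}),\ \xi_t\xi_t^{\mathsf T}-\Gamma/r\big\rangle+\tfrac1{2r}\big\langle\nabla^2u_t(S_{t-1}),\ \Gamma-\hat\Gamma\big\rangle+e_t ,$$
where
$$|e_t|\le \tfrac16L_3\big(\kappa^3+\mathbb E\|\zeta\|_\infty^3\big)\lesssim L_3\kappa^3\log^{3/2}(2d).$$
The first terms are martingale differences bounded by $L_2\kappa^2$. By Doob's inequality they contribute at most $2L_2\kappa^2\sqrt r$. Summing the bounds on the other terms finishes the proof. $\square$

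We apply the lemma conditionally on the pilot, for i.i.d. sampling from an arbitrary pair $(P,Q)$. The derivative sums of $\Lambda$ of orders one to three are at most $1$, $2\ell^2$ and $6\ell^4$. By the chain rule, $\psi_c$ has $L_1\le\ell$, $L_2\le3\ell^3$ and $L_3\le13\ell^5$. Also $\rho^2\asymp\ell$, $r\asymp z/\ell$ and $r_0\asymp z/\ell^2$.

With $\Gamma(f,g)=\rho^2\,\mathbb E D_1(f)D_1(g)$, Hoeffding's inequality and a union bound give
$$\mathbb E\max_{\mathcal F_z}|\hat\Delta-\Delta|=O(\ell^{3/2}z^{-1/2}),\qquad \mathbb E\max_{\mathcal F_z\times\mathcal F_z}|\hat\Gamma-\Gamma|=O(\ell^{5/2}z^{-1/2}). \tag{9}$$
Since $u_{k,0}(0)=k/\ell$, Lemma 2, summed over $k$, yields
$$\mathbb E\max_{k,t}|V_{k,t}-u_{k,t}(S_t)|=O(\ell^{10}z^{-1/2}).$$
So this maximum is below $\ell^{-2}/4$ with probability tending to one. We have $u_{k,t}-u_{k-1,t}\ge\ell^{-2}$, and $2\ell\kappa<\ell^{-2}/2$ for large $z$. Hence, with probability tending to one, $\tau=r$ and
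$$\max_k\big|F^*(k/\ell)-\psi_{c_k}(S_r)\big|\le2/\ell . \tag{10}$$

**iii)** Let $\Delta(f)>0$. With probability tending to one, $f\in J$, and $\Lambda(S_r)\ge S_r(f)$ exceeds a positive multiple of $\sqrt z$.

On the other hand, $\Lambda(\hat G)\ge0$ because $0\in J$, and $\hat{\mathbb E}\Lambda(\hat G)=O(\ell)$. For $c>1$, Markov's inequality gives $\hat H(c)\le O(\ell)/(c-1)+\Phi(-\ell)$. Hence $c_1=O(\ell^2)$. By (10), $F^*(1/\ell)\to1$ in probability.

**iv)** *The limit law.* Distances below refer to $L_2(P+Q)$. By the Donsker property, the closure of $\mathcal F$ is compact, and $G_P$ and $G_Q$ extend to it with continuous paths. Put $H(c)=\Pr(M>c)$.

The function $1-H$ is log-concave, by log-concavity of Gaussian measures. It is positive for $c>0$, since a centered Gaussian measure on a separable Banach space charges every ball around zero. By Assumption 2(a), it is less than one everywhere and at most $1/2$ at zero. So $H$ is continuous and strictly decreasing on $[0,\infty)$, and $q_\alpha>0$ is uniquely defined.

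*The statistic.* We show that
$$\Lambda(S_r)-T_N\to0\ \text{ in probability},\qquad T_N\Rightarrow M. \tag{11}$$
Fix $\varepsilon>0$. By compactness there is $\theta>0$ such that every member of $\mathcal B=\{f\in\mathcal F:\Delta(f)\ge-\theta\}$ is within $\varepsilon$ of $\mathcal F^0$. Take a finite $\varepsilon$-net $\mathcal A\subseteq\mathcal F^0$, and let $\mathcal A_z\subseteq\mathcal F_z$ consist of its approximants from Assumption 2(b). By (9), with probability tending to one,
$$\mathcal A_z\subseteq J\subseteq\{f\in\mathcal F:\Delta(f)\ge-2z^{-1/4}\}\subseteq\mathcal B . \tag{12}$$
For large $z$, every member of $\mathcal B$ is within $3\varepsilon$ of $\mathcal A_z$.

Viewed as a process on all of $\mathcal F$, $S_r-\mathbb E S_r$ is the process (1) computed from $ra$ of the $X$'s and $rb$ of the $Y$'s. Both $ra/m$ and $rb/n$ tend to one. The normalized empirical processes of the used and the omitted observations are bounded in probability. Hence $\sup_{\mathcal F}|S_r-\mathbb E S_r-G_N|\to0$ in probability.

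With probability tending to one, functions outside $\mathcal B$ do not affect $T_N$. Moreover, $\Delta\le0$ everywhere, and $\sqrt z\,\Delta\to0$ on $\mathcal A_z$. Therefore both $T_N$ and $\max_JS_r$ differ from $\max_{\mathcal A_z}G_N$ by at most the modulus of continuity of $G_N$ at $3\varepsilon$, plus $o_P(1)$.

Finally, $\max_{\mathcal A_z}G_N\Rightarrow\max_{\mathcal A}G$, and $0\le\Lambda(s)-\max_Js=O(1/\ell)$. Letting $\varepsilon\to0$ and using asymptotic equicontinuity proves (11).

*The thresholds.* Independently of the data, let
$$G^{(N)}=\sqrt{a/(a+b)}\,G_Q-\sqrt{b/(a+b)}\,G_P .$$
Its covariance is $\Gamma(f,g)-\rho^2\Delta(f)\Delta(g)$. By (9) and (12), this differs from $\hat\Gamma$ by $O_P(\ell^{5/2}z^{-1/2})$, uniformly on $J\times J$.

For centered Gaussian vectors with covariances $\Sigma$ and $\Sigma'$, Gaussian interpolation bounds the difference of the expectations of $\psi_c$ by $\frac12L_2\|\Sigma-\Sigma'\|_\infty$. Consequently
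$$\hat H(c)-\mathbb E\big[\psi_c(G^{(N)}|_J)\mid J\big]\to0\quad\text{in probability}.$$
Since $\varepsilon$ in (12) was arbitrary, $J\to\mathcal F^0$ in Hausdorff distance, in probability. Also $G^{(N)}\to G$ uniformly, because $a/(a+b)\to\lambda$. So $\Lambda(G^{(N)}|_J)\to M$ in probability, and hence $\hat H(c)\to H(c)$ in probability for each $c>0$. It follows that $c_k\to q_\alpha$ in probability whenever $k/\ell\to\alpha$.

*Conclusion.* Apply (10) and (11) with $k=\lfloor\alpha\ell\rfloor$ and $k=\lceil\alpha\ell\rceil$. Since $\Pr(M=q_\alpha)=0$ and $F^*$ is monotone,
$$\mathbb E\,\big|F^*(\alpha)-\mathbf 1\{T_N>q_\alpha\}\big|\to0 .$$
The left side is the probability that the two decisions differ.

If $P=Q$, then (2) shows that the permutation law of $T_N$ converges in probability to the law of $M$. As $H$ is continuous and strictly decreasing near $q_\alpha$, the events $\{p\le\alpha\}$ and $\{T_N>q_\alpha\}$ also agree with probability tending to one. Events of vanishing probability keep that property under contiguous alternatives. $\square$

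### Proof of Theorem 3

*Necessity.* Fix $\varepsilon>0$. The open set $O+\mathcal N$ is a countable union of translates $O+\mu$ with $\mu\in\mathcal N$. Choose $\mu_1,\dots,\mu_L\in\mathcal N$ with
$$\Pr\Big(Z\in\bigcup_{j\le L}(O+\mu_j)\Big)\ge\Pr(Z\in O+\mathcal N)-\varepsilon .$$
Let $\mu(s)$ be the first $\mu_j$ with $s\in O+\mu_j$, or zero if there is none. This map is continuous almost everywhere.

Fix $\theta\in(0,1)$ and put $n_1=\lfloor(1-\theta)n\rfloor$. Consider the mechanism that samples from $(P,P)$ for $n_1$ rounds and afterwards from
$$\Big(P+\frac{\sqrt n}{n-n_1}\,\mu(Z_{n_1}),\ P\Big).$$
For large $n$ this is a null pair. The likelihood ratio of the mechanism with respect to i.i.d. sampling from $(P,P)$ has second moment at most $(1+O(1/n))^{n}=O(1)$. By the Cauchy–Schwarz inequality, (4) also holds under the mechanism.

Under the mechanism, $Z_n\Rightarrow\sqrt{1-\theta}\,Z+\sqrt\theta\,Z'-\mu(Z)$, where $Z'$ is an independent copy of $Z$. Credal validity and the portmanteau theorem give
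$$\alpha\ge\Pr\big(\sqrt{1-\theta}\,Z+\sqrt\theta\,Z'-\mu(Z)\in O\big).$$
Let $\theta\to0$ and apply Fatou's lemma. Then let $\varepsilon\to0$.

*Sufficiency.* Put $O'=O+\mathcal N$. Since $\alpha<1$, we have $O'\ne E$. The distance to $E\setminus O'$ is nondecreasing along directions in $\mathcal N$. Mollify
$$\min\big\{1,\ (k\operatorname{dist}(\cdot,E\setminus O')-1)_+\big\}$$
at radius $1/k$. This gives smooth functions $h_k$ with bounded derivatives that are nondecreasing along $\mathcal N$. They satisfy $0\le h_k\le\mathbf 1_{O'}$ and $h_k\to\mathbf 1_{O'}$ pointwise.

Let $\psi_k=\alpha/k+(1-1/k)h_k$. For each $k$, it is bounded away from $0$ and $1$, and $\mathbb E\psi_k(Z)\le\alpha$. Extend it to $\mathbb R^C$ by orthogonal projection onto $E$.

Form the process $V_t$ of Lemma 2 with target $\psi_k$, $r=n$, $\xi_t=(\delta_{Y_t}-\delta_{X_t})/\sqrt n$ and $\hat G=Z$. Stop it as soon as it is within $L_1/\sqrt n$ of $\{0,1\}$, and let $\varphi_{n,k}\in[0,1]$ be its final value.

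The stakes have nonnegative inner product with every member of $\mathcal N$. Under any mechanism that plays null pairs, the conditional mean of $\xi_t$ lies in $-\mathcal N$. So $V_t$ is a supermartingale, and $\varphi_{n,k}$ is credally valid at level $\alpha$.

Under $(P,P)$ we have $\hat\Gamma=\Gamma$, and Lemma 2 gives $\varphi_{n,k}-\psi_k(Z_n)\to0$ in probability. The left side of (4) for $\varphi_{n,k}$ therefore converges to $\mathbb E[\mathbf 1\{Z\in O\}(1-\psi_k(Z))]$, which tends to zero as $k\to\infty$. Letting $k$ grow slowly enough with $n$ gives the required tests. $\square$

## References

Arnold, S., Choe, Y. J., Scarsini, M., and Tsetlin, I. (2026). Betting on bets: Anytime-valid tests for stochastic dominance. arXiv:2604.21851.

Barrett, G. F. and Donald, S. G. (2003). Consistent tests for stochastic dominance. *Econometrica*, 71, 71–104.

Bugni, F. A., Canay, I. A., and Kim, D. (2026). Permutation tests for compatibility. arXiv:2612.27481.

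Caughey, D., Dafoe, A., Li, X., and Miratrix, L. (2023). Randomization inference beyond the sharp null: Bounded null hypotheses and quantiles of individual treatment effects. *Journal of the Royal Statistical Society B*, 85. arXiv:2101.09195.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41, 2786–2819.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics*, 41, 484–507.

Jansen, C., Schollmeyer, G., Augustin, T., and Rodemann, J. (2025). Empirical decision theory. arXiv:2512.05677.

Jansen, C., Schollmeyer, G., Blocher, H., Rodemann, J., and Augustin, T. (2023). Robust statistical comparison of random variables with locally varying scale of measurement. *Proceedings of UAI*.

Linton, O., Song, K., and Whang, Y.-J. (2010). An improved bootstrap test of stochastic dominance. *Journal of Econometrics*, 154, 186–202.

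Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *Journal of the American Statistical Association*, 85, 686–692.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28, 756–778.

Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 423–439.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Voráček, V. and Orabona, F. (2025). STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals. Preprint.
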